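# Postponing the choice of a matrix penalty parameter: faster dense semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a randomized primal-dual interior-point method for semidefinite programs with $m$ constraints on $n\times n$ matrices. Its step is an affine function of a matrix parameter, which is chosen only after the Newton system has been preconditioned. We show that this choice can be made from sampled system solves. From a well centered feasible point, $O(n^{1/4}\log(1/\varepsilon))$ iterations then reduce the duality gap by a factor $\varepsilon$, in place of the classical $O(\sqrt n\log(1/\varepsilon))$. The expected number of exact real operations is
$$\left(mn^{2.3}+m^2n^{3/4}+n^3\right)n^{o(1)}\log(1/\varepsilon).$$
This count uses the current bounds for fast matrix multiplication, including the recent $\omega\le 9/4$, and charges a spectral decomposition as a matrix product. For dense data it improves the best earlier bounds known to us whenever $m=n^a$ with $1/2<a<15/8$. For $m=n$ the exponent drops from $3.5$ to $3.3$. If approximate feasibility is accepted, a bound on the trace of an optimal solution can replace the initial point.

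**RESUMO.** Estudamos um método primal-dual de pontos interiores para programação semidefinida em que o passo é função afim de um parâmetro matricial, escolhido a partir de resoluções amostradas do sistema de Newton. Partindo de um ponto factível bem centrado, bastam $O(n^{1/4}\log(1/\varepsilon))$ iterações. No modelo aritmético acima, para dados densos e $m=n$, o expoente do custo total esperado cai de $3{,}5$ para $3{,}3$.

## 1. Introduction

Primal-dual path-following methods solve at each iteration a Newton system whose right-hand side contains a penalty parameter $\mu$. Because the system is linear, $\mu$ need not be fixed in advance. Villas-Bôas and Perin [25] wrote the next iterate of a linear programming method as a polynomial in $\mu$ and the steplength, and selected both by optimizing over a neighborhood of the central path. Their wide-neighborhood code saved iterations on most test problems but took more time, in large part because the coefficients of the polynomial require extra system solves. This leaves the question whether a postponed choice can save enough iterations, at a low enough price, to reduce the total work.

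In this work we give a positive worst-case answer for semidefinite programming, where extra solves are particularly expensive. A dense problem with $m$ constraints on $n\times n$ matrices has about $mn^2$ coefficients, and every solve reads all of them even when a Cholesky factor is at hand.

The methods of Nesterov and Nemirovskii [19] and Alizadeh [2] take $O(\sqrt n\log(1/\varepsilon))$ iterations. Let $\omega$ be the exponent of matrix multiplication. Up to logarithmic and $n^{o(1)}$ factors, the best operation counts known to us are

- $\sqrt n\,(mn^2+m^\omega+n^\omega)$, by Jiang, Kathuria, Lee, Padmanabhan and Song [12];
- $\sqrt n\,(m^2+n^4)+m^\omega+n^{2\omega}$, by Huang, Jiang, Song, Tao and Zhang [11];
- $m(mn^2+m^2+n^\omega)$, by the cutting plane method of Jiang, Lee, Song and Wong [13].

For $m\ge\sqrt n$ each of these is at least $mn^{2.5}$, the cost of reading the data $\sqrt n$ times.

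We go below this cost by postponing the choice of a whole positive semidefinite matrix, which is added to the barrier term of the Newton system. The gain is that a good choice lets $\mu$ decrease by a fraction of order $n^{-1/4}$ every few iterations, rather than $n^{-1/2}$.

The price is that our search for a good choice evaluates the parameterization about $\sqrt n$ times per iteration. Exact solves would more than cancel the gain. However, the parameter has trace $O(\sqrt n)$, and the search tolerates unbiased errors that are moderate in the *operator* norm. For $m\le n^{3/2}$, an evaluation of this quality needs only about $n^{3/2}$ of the $n^2$ coefficients of each constraint matrix in a random basis. All the evaluations of one iteration then cost about as much as reading the data once.

Let $\omega(1/2)$ be the exponent for multiplying an $n\times\sqrt n$ matrix by a $\sqrt n\times n$ matrix, and put
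$$\theta=\max\{\omega,\ \omega(1/2)+1/4\}.$$
From a well centered feasible point, our method takes an expected number of
$$\left(mn^\theta+m^2n^{3/4}+m^\omega n^{1/4}+n^{\omega+3/4}\right)n^{o(1)}\log(1/\varepsilon)$$
operations. For $n^{3/4}\le m\le n^{3/2}$ the first term dominates. The bounds $\omega(1/2)<2.045$ [16] and $\omega\le9/4$ [20] give $\theta<2.295$. The earlier bound $\omega<2.372$ [3] gives $\theta<2.372$, which is still below $2.5$.

These counts refer to exact operations on real numbers, including square roots, exponentials and logarithms. A spectral decomposition of order $n$ is charged $n^{\omega+o(1)}$ operations. This is the customary idealization, since that cost is attained by approximate algorithms [4]. We do not analyze rounding errors.

For linear programming, matrix multiplication time was reached for the exponents then known by Cohen, Lee and Song [8], and recently for every $\omega$ in [22]. The latter work uses a matrix inverse to set up a nonlinear equation and solves it by coordinate mirror descent. It is the closest to ours in design, although we never form the analogous projection matrix, which would have about $n^4$ entries. Sampling inside first-order methods is known for matrix games [6] and for semidefinite programs [9, 10], with running times polynomial in $1/\varepsilon$.

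We also use stochastic mirror-prox [15], preconditioning by randomized fast transforms [1, 21], a sketched feasibility correction like that of [7], and low-rank updates of the scaling [12] on a dyadic schedule [17]. What we add is the parameterization, which reduces a long step to a subproblem over matrices of small trace, and a way of evaluating it cheaply in the operator norm.

Section 2 develops the parameterization and section 3 its sampled evaluation. The neighborhood is studied in section 4, the algorithm is stated in section 5, and its convergence is proved in section 6. Section 7 supplies an initial point and section 8 counts the operations.

## 2. Matrix parameterization in a primal-dual context

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n\ge2$, with $\langle A,B\rangle=\operatorname{tr}A^TB$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The norm of a linear map between matrix spaces is the one induced by $\|\cdot\|_F$. The letter $c$ denotes absolute constants, not always the same, and $\tilde O$ hides powers of $\log n$.

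We consider the pair
$$(P)\ \min\{\langle C,X\rangle:\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(D)\ \max\Big\{b^Ty:\sum_i y_iA_i+Z=C,\ Z\succeq0\Big\},$$
where $A_1,\dots,A_m\in\mathbb S^n$ are linearly independent, so that $m\le n^2$.

A primal-dual point is written as one block diagonal matrix $W=\operatorname{diag}(X,Z)$. We assume that the set $\mathcal F$ of feasible points with $W\succ0$ is nonempty. The feasible directions form the subspace
$$\mathcal L=\{\operatorname{diag}(\Delta X,\Delta Z):\ \Delta X\perp\operatorname{span}\{A_i\},\ \Delta Z\in\operatorname{span}\{A_i\}\}\subset\mathbb S^{2n}.$$

For $t>-1$ let $\varphi(t)=t-\ln(1+t)$. If $v_1,\dots,v_n$ are the eigenvalues of $XZ/\mu$, the logarithmic barrier function is
$$\Psi(W,\mu)=\frac{\langle X,Z\rangle}{\mu}-n-\ln\det\frac{XZ}{\mu}=\sum_i\varphi(v_i-1)\ge0 .$$
We omit $\mu$ when it is fixed. Since $\langle\Delta X,\Delta Z\rangle=0$, every $\Delta\in\mathcal L$ with $W+\Delta\succ0$ satisfies
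$$\Psi(W+\Delta)=\Psi(W)+\langle g,\Delta\rangle+\beta(\Delta),\tag{1}$$
where
$$g=\operatorname{diag}(Z,X)/\mu-W^{-1},\qquad \beta(\Delta)=\sum_j\varphi(t_j),$$
and the $t_j$ are the eigenvalues of $T=W^{-1/2}\Delta W^{-1/2}$. The eigenvalues of $W^{1/2}gW^{1/2}$ are the numbers $v_i-1$, each taken twice.

A *scaling* of $W$ is a nonsingular matrix $G=\operatorname{diag}(G_1,G_2)$ with $\frac12I\preceq G^TWG\preceq2I$. In *scaled coordinates* we replace $W$, $\Delta$ and $\mathcal L$ by their images under $Y\mapsto G^TYG$, and $g$ by $G^{-1}gG^{-T}$. This preserves semidefinite inequalities, the eigenvalues just mentioned and every term of (1). From now on we use scaled coordinates unless we say otherwise, so that
$$\tfrac12I\preceq W\preceq2I.\tag{2}$$

The orthogonal projection of $\mathbb S^{2n}$ onto $\mathcal L$ is
$$\Pi Y=\operatorname{diag}(Y_{11}-P_1Y_{11},\ P_2Y_{22}).$$
Here $P_1$ and $P_2$ project onto the spans of the *scaled constraint matrices* $G_1^{-1}A_iG_1^{-T}$ and $G_2^TA_iG_2$, respectively. Applying $\Pi$ is what we mean by a system solve. When $W=I$, the Newton step for $\Psi$ is $-\Pi g$.

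The parameter whose choice we postpone ranges over
$$\Omega=\{w=\operatorname{diag}(E,U_1,U_2,\zeta)\succeq0:\ E,U_1,U_2\in\mathbb S^{2n},\ \zeta\in\mathbb R,\ \operatorname{tr}w=\rho\},$$
where $\rho=O(\sqrt n)$ is fixed in section 5. The step is the first degree function
$$\Delta(w)=\Pi\Big(E+\tfrac18(U_1+U_2-g)\Big).\tag{3}$$
Thus we take a damped Newton step in which the barrier term $W^{-1}$ is increased by $8E+U_1+U_2$. The matrix $E$ lets a few eigenvalues grow by large factors, the matrices $U_1,U_2$ keep the iterate away from the boundary, and $\zeta$ is a slack.

The quality of a step will be measured by the convex quadratic function
$$f(\Delta,E)=\langle g,\Delta\rangle+\langle W^{-1},E\rangle+4\|\Delta-E\|_F^2 .$$

**Lemma 1.** *If $\Delta\in\mathcal L$, $\Delta\succeq-W/2$ and $E\succeq0$, then $\Psi(W+\Delta)\le\Psi(W)+f(\Delta,E)$.*

*Proof.* The minimum of $a+(t-a)^2$ over $a\ge0$ is $t^2$ for $t\le1/2$ and $t-1/4$ for $t\ge1/2$. For $t\ge-1/2$ this minimum is at least $\varphi(t)$.

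Let $\hat E=W^{-1/2}EW^{-1/2}$, and let $a_j\ge0$ be its diagonal entries in an orthonormal eigenbasis of $T$. Using (2),
$$\beta(\Delta)\le\sum_ja_j+\sum_j(t_j-a_j)^2\le\operatorname{tr}\hat E+\|T-\hat E\|_F^2\le\langle W^{-1},E\rangle+4\|\Delta-E\|_F^2 .$$
The claim follows from (1). ∎

## 3. Sampled evaluation of the parameterization

We use three standard facts about random matrices. The first is the regularity of the operator norm [14]. The others are the matrix Rademacher and Chernoff bounds [24].

**(F1)** If $\xi_j$ are square integrable martingale differences with values in $\mathbb R^{p\times p}$, then
$$\mathbb E\Big\|\sum_j\xi_j\Big\|^2\le c\log(2p)\sum_j\mathbb E\|\xi_j\|^2.$$

**(F2)** Let $\epsilon_j$ be independent random signs and let $Y_j\in\mathbb R^{p\times p}$ be fixed, with $\sum Y_jY_j^T\preceq vI$ and $\sum Y_j^TY_j\preceq vI$. Then
$$\Pr\Big(\Big\|\sum_j\epsilon_jY_j\Big\|\ge t\Big)\le2p\exp(-t^2/2v).$$

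**(F3)** Let $V_j\succeq0$ be independent random matrices of order $m$, with $\|V_j\|\le v$ and $\sum\mathbb EV_j=I$. Then $\frac23I\preceq\sum V_j\preceq\frac43I$ except with probability at most $2m\exp(-1/(27v))$.

**Lemma 2.** *Suppose the scaled constraint matrices are available, and let $r=O(\log n)$ be a positive integer. There is a randomized preprocessing, of cost $(mn^2+m^\omega)n^{o(1)}$, that succeeds with probability at least $1/2$. When it succeeds, the following hold.*

*(a) For any $Y\in\mathbb S^{2n}$ we can compute, in $\tilde O(mn^2)$ operations, a matrix $\Pi'Y\in\mathcal L$ with*
$$\|\Pi'Y-\Pi Y\|_F\le cn^22^{-r}\|Y\|_F.$$

*(b) There is a linear map $\tilde\Pi$ of norm at most $1$, within distance $2^{-r}$ of $\Pi$, with this property. For any $Y\in\mathbb S^{2n}$ and any integer $s\ge m\log^2n$ we can compute, in $\tilde O(ms+n^2)$ operations, a random $\hat Y\in\mathbb S^{2n}$ with*
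$$\mathbb E\hat Y=\tilde\Pi Y,\qquad\mathbb E\|\hat Y-\tilde\Pi Y\|^2=O\Big(\frac{n\log^3n}{s}\Big)\|Y\|_F^2 .$$
*The expectations are over fresh random choices, with the preprocessing held fixed.*

*Proof.* It suffices to treat each diagonal block. Let $P$ be the projection onto the span of $B_1,\dots,B_m\in\mathbb S^n$, and write $\mathcal BY=(\langle B_i,Y\rangle)_i$. We pad all matrices with zeros to order $p$, where $p$ is a power of two with $n\le p<2n$, and work in $\mathbb R^{p\times p}$. At the end we keep the symmetric part of the leading $n\times n$ block. This last operation increases no error and does not change the value of $\mathcal B$.

*Random bases.* Index the $p^2$ positions of a matrix by binary strings $x$, and draw independent signs $\epsilon_x$. For each string $e$, let $Q_e$ have the entry $\epsilon_x(-1)^{e\cdot x}/p$ in position $x$. The $Q_e$ form an orthonormal basis. The fast Walsh–Hadamard transform converts to and from this basis in $\tilde O(n^2)$ operations. So all the vectors $\mathcal BQ_e\in\mathbb R^m$ can be computed and stored in $\tilde O(mn^2)$ operations.

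Each $Q_e$ has independent entries $\pm1/p$. Let $K$ be a fixed linear map of norm at most $1$, and let $I_x$ be the matrix with a single entry $1$ in position $x$. For a unit vector $u$ and an orthonormal basis $u_1,\dots,u_p$ of $\mathbb R^p$,
$$\sum_x\|(KI_x)^Tu\|^2=\sum_j\|K^*(uu_j^T)\|_F^2\le p ,$$
and the same bound holds for $\sum_x\|(KI_x)u\|^2$. So (F2) applies to $KQ_e$ with $v=1/p$. Its scalar case applies, with $v=1/p^2$, to each of the $m$ coordinates of $PQ_e$ in an orthonormal basis of the range of $P$. A union bound gives
$$\max_e\|KQ_e\|^2\le\frac{c\log n}{n},\qquad\max_e\|PQ_e\|_F^2\le\frac{c\,m\log n}{p^2}.\tag{4}$$
Increasing $c$ makes the failure probability smaller than any fixed negative power of $n$.

A *batch* of size $s$ is the random map
$$SY=\frac{p^2}{s}\sum_{l=1}^s\langle Y,Q_{e_l}\rangle Q_{e_l},$$
where the $e_l$ are independent and uniform. Its mean is the identity and its norm is at most $p^2$.

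*The preconditioner.* Draw a random basis and a batch $S_*$ of size $\lceil cm\log^2n\rceil$. By (4) and (F3), with high probability $\frac23P\preceq PS_*P\preceq\frac43P$. We form and invert the matrix $H=\frac32\mathcal BS_*\mathcal B^*$ of order $m$, in $m^\omega n^{o(1)}$ operations, and put
$$M=\mathcal B^*H^{-1}\mathcal B,\qquad\tilde P=I-(I-M)^r .$$
Since $\mathcal B\mathcal B^*\preceq H\preceq2\mathcal B\mathcal B^*$, we have $\frac12P\preceq M\preceq P$. Hence $0\preceq\tilde P\preceq P$, and $\tilde P$ is within $2^{-r}$ of $P$. We define $\tilde\Pi$ by substituting these approximations for $P_1$ and $P_2$.

*Part (a).* Applying $\tilde P$ costs $\tilde O(mn^2)$ operations. For the dual block we return $\tilde PY$, which lies in the span of the $B_i$. For the primal block we put $Y'=Y-\tilde PY$ and return $Y'-\frac32S_*MY'$. By the definition of $H$, this matrix is annihilated by $\mathcal B$. The error bound follows from $\|MY'\|_F\le2^{-r}\|Y\|_F$.

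*Part (b).* The preprocessing draws a second basis, independent of $M$. With high probability it satisfies (4) for $K=I$ and for all the maps $K_j=(I-M)^{r-1-j}M$, $0\le j<r$. We choose the constants so that all the events required so far hold, for both blocks, with probability at least $1/2$.

Given $Y$, draw fresh batches $S_0,\dots,S_r$ of size $s$ in the second basis, and compute
$$D_0=0,\qquad D_{j+1}=D_j+MS_j(Y-D_j)\quad(0\le j<r),\qquad\hat Y=S_rD_r .$$
We store $D_j$ only through the vector $y_j$ with $D_j=\mathcal B^*y_j$. A coefficient $\langle D_j,Q_e\rangle=y_j^T\mathcal BQ_e$ costs $O(m)$ operations, so a round costs $\tilde O(ms+m^2)=\tilde O(ms)$. Transforming $Y$ and assembling $\hat Y$ cost $\tilde O(n^2)$.

The residuals $R_j=Y-D_j$ satisfy
$$R_{j+1}=(I-M)R_j-M(S_j-I)R_j .$$
The last term has conditional mean zero. By (4) and $\|MQ_e\|_F\le\|PQ_e\|_F$, its conditional mean square Frobenius norm is at most $(cm\log n/s)\|R_j\|_F^2$. Therefore
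$$\mathbb E\|R_j\|_F^2\le(1+c/\log n)^r\|Y\|_F^2=O(\|Y\|_F^2),$$
and also $\mathbb E\|D_r\|_F^2=O(\|Y\|_F^2)$.

Unrolling the recurrence gives
$$\hat Y-\tilde PY=\sum_{j<r}K_j(S_j-I)R_j+(S_r-I)D_r .$$
The right-hand side is a sum of $s(r+1)$ martingale differences, one for each sampled index. Each is the centered version of a matrix $(p^2/s)\langle R,Q_e\rangle KQ_e$, where $(K,R)$ is either $(K_j,R_j)$ or $(I,D_r)$. By (4), its mean square operator norm is at most
$$4\cdot\frac{p^4}{s^2}\cdot\frac{\mathbb E\|R\|_F^2}{p^2}\cdot\frac{c\log n}{n}=O\Big(\frac{n\log n}{s^2}\Big)\|Y\|_F^2 .$$
Now (F1) gives the claim. ∎

Note that the success of the preprocessing does not depend on $Y$. The estimates of part (b) may therefore be requested adaptively. Note also that $\Pi'Y\in\mathcal L$ whenever both matrices $H$ are nonsingular, even if the preprocessing has failed.

## 4. Neighborhoods of the central path

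For each $\mu>0$ there is a unique $W(\mu)\in\mathcal F$ with $XZ=\mu I$; see for instance [23]. We combine two classical proximity criteria, both recalled in [25]: the barrier function and the one-sided wide neighborhood. Define
$$\mathcal N(\mu,\eta)=\{W\in\mathcal F:\ \Psi(W,\mu)\le\eta,\ \ v_i\ge1/4\text{ for all }i\}.$$

In the original coordinates let $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and let $J$ be scaled in the same way as $W$. By Schur complements,
$$\min_iv_i\ge\tfrac14\iff W+\tfrac12\sqrt\mu\,J\succeq0,\qquad\text{and}\qquad W(\mu)+\sqrt\mu\,J\succeq0.\tag{5}$$
So the second criterion is a linear matrix inequality. Since $v\le2+2\varphi(v-1)$, the duality gap of any $W\in\mathcal N(\mu,\eta)$ satisfies
$$\langle X,Z\rangle=\mu\sum_iv_i\le2(n+\eta)\mu.\tag{6}$$

We will use the inequality
$$at\le\varphi(t)+\varphi(-a)\qquad(t>-1,\ a<1).\tag{7}$$
It holds because the difference of the two sides is $\varphi((1+t)(1-a)-1)$. Throughout we put
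$$\kappa=\sqrt n,\qquad\delta=\tfrac12n^{-1/4}.$$

**Lemma 3.** *If $W\in\mathcal N(\mu,\kappa)$, then $W\in\mathcal N(\mu/(1+\delta),3\kappa)$.*

*Proof.* The numbers $v_i$ are multiplied by $1+\delta$, so they stay at least $1/4$. By (7), the new value of the barrier function is
$$\Psi+\delta\sum_i(v_i-1)+n\varphi(\delta)\le2\Psi+n\big(\varphi(\delta)+\varphi(-\delta)\big)=2\Psi-n\ln(1-\delta^2).$$
This is at most $2\kappa+2n\delta^2\le3\kappa$. ∎

The next lemma says that the lower bound on the $v_i$ limits the length of every descent step.

**Lemma 4.** *There is an absolute constant $c_1$ such that, if $W\in\mathcal N(\mu,\eta)$, $W+\Delta\in\mathcal F$ and $\Psi(W+\Delta)\le\Psi(W)$, then $\beta(\Delta)\le c_1\Psi(W)$.*

*Proof.* Let $u_i\ge-3/4$ be the $2n$ eigenvalues of $W^{1/2}gW^{1/2}$, so that $\sum_i\varphi(u_i)=2\Psi(W)$. Let $\pi_{ij}$ be the squared inner product of its $i$-th eigenvector with the $j$-th eigenvector of $T$. The matrix $(\pi_{ij})$ is doubly stochastic. By (1), and by (7) with $a=-8u_i/7\le6/7$,
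$$\beta(\Delta)\le-\langle g,\Delta\rangle=-\sum_{i,j}\pi_{ij}u_it_j\le\frac78\beta(\Delta)+\frac78\sum_i\varphi(8u_i/7).$$
The ratio $\varphi(8u/7)/\varphi(u)$ is bounded on $u\ge-3/4$, because it is continuous and has finite limits at $0$ and at infinity. So the last sum is $O(\Psi(W))$. ∎

We now show that a good step exists, with a margin that can absorb sampling errors. For a constant $\tau$ let
$$C_1=(\tfrac12-\tau)W,\qquad C_2=(1-\tau)W+\tfrac12\sqrt\mu\,J .$$

**Lemma 5.** *There is an absolute constant $\tau\in(0,1/4]$ with the following property. For every $W\in\mathcal N(\mu,\eta)$ there are $\Delta^\circ\in\mathcal L$ and $E^\circ\succeq0$ such that*
$$\operatorname{tr}E^\circ\le\Psi(W),\qquad f(\Delta^\circ,E^\circ)\le-\tfrac\tau4\Psi(W),\qquad\Delta^\circ+C_i\succeq0\quad(i=1,2).$$

*Proof.* Let $\Delta^*=W(\mu)-W$, and write $\Psi=\Psi(W)$ and $\beta=\beta(\Delta^*)$. Since $\Psi(W(\mu))=0$, equation (1) gives $\langle g,\Delta^*\rangle=-\Psi-\beta$. Lemma 4 gives $\beta\le c_1\Psi$.

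Fix $t_0>0$ such that $\ln(1+t)\le\varphi(t)/(2c_1)$ for all $t>t_0$. Let $T_+$ be the part of $T=W^{-1/2}\Delta^*W^{-1/2}$ belonging to the eigenvalues above $t_0$, and let $E^*=W^{1/2}T_+W^{1/2}$. Then
$$\langle W^{-1},E^*\rangle=\sum_{t_j>t_0}\big(\varphi(t_j)+\ln(1+t_j)\big)\le\beta+\Psi/2 .$$
By (2), $\operatorname{tr}E^*\le(2c_1+1)\Psi$. Since $t^2/\varphi(t)$ is bounded on $(-1,t_0]$, there is also an absolute constant $c_2$ with
$$\|\Delta^*-E^*\|_F^2\le4\sum_{t_j\le t_0}t_j^2\le c_2\Psi .$$

Take $\Delta^\circ=\tau\Delta^*$ and $E^\circ=\tau E^*$. Then
$$f(\Delta^\circ,E^\circ)\le-\tau\Psi/2+4c_2\tau^2\Psi,$$
so the first two claims hold when $\tau$ is small enough. Finally,
$$\Delta^\circ+C_1=(\tfrac12-2\tau)W+\tau W(\mu),$$
$$\Delta^\circ+C_2=(1-2\tau)\big(W+\tfrac12\sqrt\mu\,J\big)+\tau\big(W(\mu)+\sqrt\mu\,J\big).$$
The first matrix is positive semidefinite because $\tau\le1/4$, and the second by (5). ∎

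## 5. Algorithm

The subproblem of each iteration is to make $f(\Delta,E)$ small subject to $\Delta\in\mathcal L$, $E\succeq0$ and $\Delta+C_i\succeq0$. Its Lagrangian is
$$\Lambda(\Delta,E,U)=f(\Delta,E)-\langle U_1,\Delta+C_1\rangle-\langle U_2,\Delta+C_2\rangle .$$
The step (3) is exactly the minimizer of $\Lambda$ over $\Delta\in\mathcal L$. What remains is a saddle-point problem in the parameter $w$, with gradient field
$$F(w)=\operatorname{diag}\big(W^{-1}+8(E-\Delta(w)),\ \Delta(w)+C_1,\ \Delta(w)+C_2,\ 0\big).$$

The sampled field $\hat F(w)$ is obtained by replacing $\Delta(w)$ with $\hat Y-\frac18\Pi'g$. Here $\hat Y$ is a fresh estimate from Lemma 2(b) for $Y=E+\frac18(U_1+U_2)$, while $\Pi'g$ is computed only once. We set
$$\rho=(15+12/\tau)\kappa,\qquad r=\lceil c_3\log n\rceil,$$
$$N=\lceil c_4\sqrt n\log n\rceil,\qquad s=\lceil c_4(m+n^{3/2})\log^3n\rceil,$$
where first $c_3$ and then $c_4$ are chosen as sufficiently large absolute constants.

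For a positive definite $z\in\Omega$ and a symmetric matrix $Y$ with the same block structure, let
$$\operatorname{prox}_z(Y)=\rho\,\frac{\exp(\ln z-Y)}{\operatorname{tr}\exp(\ln z-Y)} .$$
The parameter is chosen by the mirror-prox recurrence [15], with $\gamma=1/(32\rho)$:
$$z_1=\frac{\rho}{6n+1}I,\qquad w_j=\operatorname{prox}_{z_j}\big(\gamma\hat F(z_j)\big),\qquad z_{j+1}=\operatorname{prox}_{z_j}\big(\gamma\hat F(w_j)\big).\tag{8}$$

**Step 0.** Let $W_0\in\mathcal N(\mu_0,\kappa)$ and $\varepsilon\in(0,1/2]$ be given. Set $\mu=\mu_0$ and $k=0$.

**Step 1.** While $\Psi(W_k,\mu)\le\kappa$: if $\mu\le\varepsilon\mu_0/4$, stop; otherwise replace $\mu$ by $\mu/(1+\delta)$.

**Step 2.** Compute a scaling of $W_k$ and the scaled constraint matrices, as described in section 8.

**Step 3.** Run the preprocessing of Lemma 2, and then (8) for $j=1,\dots,N$. Let $\bar w$ be the average of $w_1,\dots,w_N$. Compute $\Delta$ from (3) at $w=\bar w$, with $\Pi'$ in place of $\Pi$.

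**Step 4.** Accept $\Delta$ if
$$\Delta\succeq-W_k/2\qquad\text{and}\qquad W_k+\Delta\in\mathcal N\big(\mu,\ \Psi(W_k)-\tau\kappa/16\big).$$
In that case set $W_{k+1}=W_k+\Delta$, increase $k$ by one and go to step 1. Otherwise repeat step 3 with new random choices.

We call each execution of step 3 a *trial* and each accepted step an *iteration*. A trial that meets a singular matrix $H$ is rejected at once. By Lemma 3 and the test in step 4, every trial starts from a point with
$$W\in\mathcal N(\mu,3\kappa),\qquad\Psi(W)>\kappa .\tag{9}$$
At such a point, (2) and (6) give $\|g\|_F=O(n)$.

## 6. Convergence results

We must show that trials are accepted with constant probability. The first lemma is the stochastic mirror-prox estimate of Juditsky, Nemirovski and Tauvel [15]. We include its proof in the form that we need.

**Lemma 6.** *Suppose that (9) holds and the preprocessing succeeds. Then, with probability at least $1/2$,*
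$$\frac1N\sum_{j=1}^N\langle F(w_j),w_j-u\rangle\le\frac{\tau\kappa}{8}\qquad\text{for all }u\in\Omega.\tag{10}$$

*Proof.* Let $\tilde F(w)=\mathbb E\hat F(w)$. The matrices $Y$ that we submit to Lemma 2(b) satisfy $\|Y\|_F\le\rho$. So that lemma gives, on $\Omega$,
$$\|\tilde F(w)-\tilde F(w')\|\le16\|w-w'\|_1,\qquad\|\tilde F(w)-F(w)\|\le cn^32^{-r},$$
$$\mathbb E\|\hat F(w)-\tilde F(w)\|^2\le\sigma^2=O(\rho^2n\log^3n/s).$$

Let $D(u,z)=\operatorname{tr}u(\ln u-\ln z)$. Then $D(u,z_1)\le\rho\ln(6n+1)$, and the quantum Pinsker inequality [26] states that $D(u,z)\ge\|u-z\|_1^2/(2\rho)$. For $z^+=\operatorname{prox}_z(Y)$, direct substitution gives
$$\langle Y,z^+-u\rangle=D(u,z)-D(u,z^+)-D(z^+,z).$$
Write $a_j=\hat F(z_j)$ and $b_j=\hat F(w_j)$. Apply this identity to $z_{j+1}$, and then to $w_j$ with $z_{j+1}$ in place of $u$. Adding the results gives
$$\begin{aligned}\gamma\langle b_j,w_j-u\rangle={}&D(u,z_j)-D(u,z_{j+1})-D(z_{j+1},w_j)-D(w_j,z_j)\\&+\gamma\langle b_j-a_j,w_j-z_{j+1}\rangle .\end{aligned}$$
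By Pinsker's inequality, the last term is at most $\frac12\gamma^2\rho\|b_j-a_j\|^2+D(z_{j+1},w_j)$.

Let $\xi_j=b_j-\tilde F(w_j)$ and $\xi_j'=a_j-\tilde F(z_j)$. Then
$$\|b_j-a_j\|^2\le3\big(256\|w_j-z_j\|_1^2+\|\xi_j\|^2+\|\xi_j'\|^2\big).$$
With $\gamma=1/(32\rho)$, the contribution of the first term is absorbed by $D(w_j,z_j)$. We sum over $j$ and replace $b_j$ by $F(w_j)$. For every $u$, the left-hand side of (10) is then at most
$$\frac{\rho\ln(6n+1)}{\gamma N}+\frac{3\gamma\rho}{2N}\sum_j\big(\|\xi_j\|^2+\|\xi_j'\|^2\big)+\frac1N\Big|\sum_j\langle\xi_j,w_j\rangle\Big|+\frac\rho N\Big\|\sum_j\xi_j\Big\|+c\rho n^32^{-r}.$$

This quantity is nonnegative and does not depend on $u$. Both $\xi_j$ and $\langle\xi_j,w_j\rangle$ are martingale differences. By (F1), the expectation is
$$O\Big(\frac{\rho^2\log n}{N}+\sigma^2+\rho\sigma\sqrt{\frac{\log n}{N}}+\rho n^32^{-r}\Big).$$
Since $\rho^2=O(n)$, our choice of $r$, $N$ and $s$ makes this at most $\tau\kappa/16$. Markov's inequality finishes the proof. ∎

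**Lemma 7.** *If the preprocessing succeeds and (9) and (10) hold, then the trial is accepted.*

*Proof.* Let $\Delta^\circ$ and $E^\circ$ be given by Lemma 5. Take any $U=(U_1,U_2)$ with $U_i\succeq0$ and $\operatorname{tr}U_1+\operatorname{tr}U_2\le\rho-3\kappa$. Since $\operatorname{tr}E^\circ\le3\kappa$, we have $u=\operatorname{diag}(E^\circ,U_1,U_2,\zeta)\in\Omega$ for a suitable $\zeta\ge0$.

Let $E^j$ and $U^j$ be the components of $w_j$, and let $\Delta^j=\Delta(w_j)$. The function $\Lambda$ is convex in $(\Delta,E)$ and affine in $U$. Its gradient with respect to $\Delta$ at $(\Delta^j,E^j,U^j)$ is orthogonal to $\mathcal L$. Therefore
$$\langle F(w_j),w_j-u\rangle\ge\Lambda(\Delta^j,E^j,U)-\Lambda(\Delta^\circ,E^\circ,U^j)\ge\Lambda(\Delta^j,E^j,U)+\tau\kappa/4,$$
where the second inequality uses Lemma 5 and (9).

The parameterization is affine, so the average of the $\Delta^j$ is $\bar\Delta=\Delta(\bar w)$. Let $\bar E$ be the average of the $E^j$. Averaging over $j$ and using (10), we get
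$$\Lambda(\bar\Delta,\bar E,U)\le-\tau\kappa/8.$$
Let $\nu\ge0$ be the least number such that $\bar\Delta+C_i\succeq-\nu I$ for $i=1,2$. Maximizing over $U$ gives
$$f(\bar\Delta,\bar E)+(\rho-3\kappa)\nu\le-\tau\kappa/8.\tag{11}$$

We next bound $\nu$. By (2), $\bar\Delta\succeq-(\frac12+2\nu)W$. So Lemma 1 applies to $(\lambda\bar\Delta,\lambda\bar E)$ with $\lambda=1/(1+4\nu)$. Since $\Psi\ge0$ everywhere and $\Psi(W)\le3\kappa$,
$$-3\kappa\le f(\lambda\bar\Delta,\lambda\bar E)\le\lambda f(\bar\Delta,\bar E).$$
Together with (11) this gives $(\rho-15\kappa)\nu\le3\kappa$, that is, $\nu\le\tau/4$.

The computed step $\Delta$ lies in $\mathcal L$, and Lemma 2(a) gives $\|\Delta-\bar\Delta\|_F=O(n^32^{-r})$. The matrices $g$, $\bar\Delta$ and $\bar E$ have Frobenius norm $O(n)$. So, for $c_3$ large enough,
$$f(\Delta,\bar E)\le-\tau\kappa/16,\qquad\Delta+C_i\succeq-\tfrac\tau2I\succeq-\tau W\quad(i=1,2).$$
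The two matrix inequalities say that $\Delta\succeq-W/2$ and $W+\Delta+\frac12\sqrt\mu\,J\succeq0$. By (5) and Lemma 1, the test of step 4 is passed. ∎

For positive definite matrices define
$$\operatorname{dist}(W,W')=\Big(\sum_i\ln^2\lambda_i(W^{-1}W')\Big)^{1/2}.$$
This is a metric, and it is invariant under congruence [5, Chapter 6].

**Theorem 8.** *Let $W_0\in\mathcal N(\mu_0,\sqrt n)$ and $\varepsilon\in(0,1/2]$. With probability one, the algorithm stops after $O(n^{1/4}\log(1/\varepsilon))$ iterations at a strictly feasible pair with $\langle X,Z\rangle\le\varepsilon n\mu_0$. The expected number of trials per iteration is at most $4$, and consecutive iterates satisfy $\operatorname{dist}(W_k,W_{k+1})=O(n^{1/4})$.*

*Proof.* By Lemmas 2, 6 and 7, each trial is accepted with probability at least $1/4$, whatever happened before it.

For a fixed value of $\mu$, the barrier function starts at no more than $3\kappa$ and falls by at least $\tau\kappa/16$ in each iteration. So there are $O(1)$ iterations for each value of $\mu$. The number of values is $O(\delta^{-1}\log(1/\varepsilon))$. At termination, (6) bounds the gap by $4n\mu\le\varepsilon n\mu_0$.

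For an accepted step all $t_j\ge-1/2$, and on this range $\ln^2(1+t)\le c\,\varphi(t)$. Lemma 4 then gives
$$\operatorname{dist}(W_k,W_{k+1})^2\le c\,\beta(\Delta)=O(\sqrt n).\qquad∎$$

## 7. Initial point

A centered initial point can be obtained by a standard big-$M$ embedding, as in [8, 12]. In this section we use the original coordinates and do not assume strict feasibility. We assume instead that $(P)$ has an optimal solution $X^*$ with $\operatorname{tr}X^*\le R$ for a known $R>0$, and we normalize $\|C\|\le1$.

Put $b'=(n+2)b/R$ and
$$\bar C=\operatorname{diag}\big(C,\ 0,\ 3(n+2)/\varepsilon\big),\qquad\bar A_i=\operatorname{diag}\big(A_i,\ 0,\ b_i'-\operatorname{tr}A_i\big).$$
We consider the problem
$$(\bar P)\ \min\{\langle\bar C,\bar X\rangle:\ \langle\bar A_i,\bar X\rangle=b_i',\ i=1,\dots,m,\ \operatorname{tr}\bar X=n+2,\ \bar X\succeq0\}.$$
It has order $n+2$ and $m+1$ linearly independent constraints.

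**Lemma 9.** *Let $\mu_0=2\|\bar C\|_F=O(n/\varepsilon)$. The pair $\bar X=I$, $\bar Z=\bar C+\mu_0I$ belongs to the neighborhood $\mathcal N(\mu_0,1)$ of $(\bar P)$. Suppose a feasible pair for $(\bar P)$ has gap at most $\varepsilon(n+2)$, and let $Y$ be the leading $n\times n$ block of its primal matrix. Then $X=RY/(n+2)$ satisfies*
$$X\succeq0,\qquad\langle C,X\rangle\le\langle C,X^*\rangle+\varepsilon R,\qquad|\langle A_i,X\rangle-b_i|\le\varepsilon\big(|b_i|+R\|A_i\|\big)\ \text{ for all }i.\tag{12}$$

*Proof.* The identity matrix is primal feasible. The matrix $\bar Z$ is dual feasible, with multiplier $-\mu_0$ on the trace constraint. The eigenvalues of $\bar X\bar Z/\mu_0$ are $1+u_i$ with $\sum u_i^2=1/4$. Hence all of them are at least $1/2$, and $\Psi\le\sum u_i^2\le1$.

Let $t\ge0$ be the last diagonal entry of the primal matrix in the second statement. The matrix $Y^*=(n+2)X^*/R$ extends to a feasible point of $(\bar P)$ whose last entry is zero. Therefore
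$$\langle C,Y\rangle+3(n+2)t/\varepsilon\le\langle C,Y^*\rangle+\varepsilon(n+2).$$
This gives the bound on the objective. Both inner products are at most $n+2$ in absolute value, so it also gives $t\le\varepsilon$. Finally, the constraints of $(\bar P)$ give
$$\langle A_i,X\rangle-b_i=t\Big(\frac{R\operatorname{tr}A_i}{n+2}-b_i\Big).\qquad∎$$

## 8. Computational cost

It remains to implement step 2. Scaling all the constraint matrices afresh would cost $mn^\omega$ operations in every iteration, which is too much. We update the scaling by matrices of low rank instead, adapting the method of [12].

Let $\omega(a)$ be the exponent of a matrix product with dimensions $n$, $n^a$ and $n$. It does not depend on the order of the three dimensions, and it is convex in $a$ [18]. The definition of $\theta$ gives $\omega(a)\le\theta-(1-a)/2$ at $a=1/2$ and at $a=1$, and hence in between. So a product with dimensions $n,n,h$, in any order, costs at most
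$$n^{\theta+o(1)}\sqrt{h/n}\qquad\text{for }\sqrt n\le h\le n.\tag{13}$$
The $o(1)$ term is uniform in $h$, as one sees by rounding $a$ up to a fine grid. Note also that $\theta\ge9/4$.

**Lemma 10.** *The first $k$ executions of step 2 can be carried out in a total of $(1+kn^{-1/4})\,mn^{\theta+o(1)}+kn^{\omega+o(1)}$ operations.*

*Proof.* In this proof the iterates are written in the original coordinates. Let $q=\lceil\frac14\log_2n\rceil$. The *level* of an index $i\ge0$ is the largest $j\le q$ such that $2^j$ divides $i$. For an index $i$ of level $j$, we construct a block diagonal matrix $G^{(i)}$ such that all eigenvalues $\lambda$ of $G^{(i)T}W_iG^{(i)}$ satisfy
$$|\log_2\lambda|\le(q-j)/q.\tag{14}$$
Such a matrix is a scaling of $W_i$. We store it together with its scaled constraint matrices.

At level $q$ we take $G^{(i)}=W_i^{-1/2}$ and compute everything afresh, in $mn^{\omega+o(1)}$ operations. This happens at most $1+kn^{-1/4}$ times.

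At a level $j<q$, the index $i'=i-2^j$ has level at least $j+1$. Let $G=G^{(i')}$, and compute the eigenvalues $\lambda_l$ and eigenvectors $u_l$ of $G^TW_iG$, block by block. Call $l$ *bad* if $\lambda_l$ violates (14), and set
$$G^{(i)}=G\Big(I+\sum_{l\text{ bad}}(\lambda_l^{-1/2}-1)u_lu_l^T\Big).$$
This replaces the bad eigenvalues by $1$ and keeps the others, so (14) holds.

We count the bad indices. By (14) for $i'$ and the Courant–Fischer theorem, the ordered eigenvalues of $G^TW_iG$ and of $W_{i'}^{-1}W_i$ agree within a factor $2^{(q-j-1)/q}$. Thus each bad index gives an eigenvalue of $W_{i'}^{-1}W_i$ whose binary logarithm exceeds $1/q$ in absolute value. Theorem 8 and the triangle inequality give $\operatorname{dist}(W_{i'},W_i)=O(2^jn^{1/4})$. So the number of bad indices is at most
$$h=\min\{n,\ \lceil c\,4^jq^2\sqrt n\rceil\}$$
in each block, where we take $c\ge1$.

Each scaled constraint matrix is obtained from the one stored at $i'$ by multiplying on both sides by the identity plus a factored matrix of rank at most $h$. By (13), doing this for all of them costs
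$$mn^{\theta+o(1)}\sqrt{h/n}\le2^jmn^{\theta-1/4+o(1)}.$$
Level $j$ occurs at most $k/2^j$ times. Summing over the $O(\log n)$ levels, and adding $n^{\omega+o(1)}$ operations per index for the spectral decomposition and the update of $G$, gives the claim. ∎

**Theorem 11.** *Let $\theta=\max\{\omega,\omega(1/2)+1/4\}$, let $\varepsilon\in(0,1/2]$, and put*
$$\mathcal T(m,n)=mn^\theta+m^2n^{3/4}+m^\omega n^{1/4}+n^{\omega+3/4}.$$
*Assume that the $A_i$ are linearly independent, and count operations as in section 1.*

*(a) From any $W_0\in\mathcal N(\mu_0,\sqrt n)$, the algorithm returns a strictly feasible pair with $\langle X,Z\rangle\le\varepsilon n\mu_0$. Its expected number of operations is at most $\mathcal T(m,n)\,n^{o(1)}\log(1/\varepsilon)$.*

*(b) Suppose $\|C\|\le1$ and $(P)$ has an optimal solution of trace at most a given $R$. Then, with no initial point, a matrix satisfying (12) can be computed in an expected number of at most $\mathcal T(m,n)\,n^{o(1)}\log(n/\varepsilon)$ operations.*

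*In both cases the output is always correct; only the running time is subject to chance.*

*Proof.* The work in one trial consists of three parts:

- the preprocessing and two applications of $\Pi'$, which cost $(mn^2+m^\omega)n^{o(1)}$;
- $2N=\tilde O(\sqrt n)$ sampled evaluations, each of cost $\tilde O(ms+n^2)=\tilde O(m^2+mn^{3/2}+n^2)$;
- $O(N)$ spectral decompositions and products of order $O(n)$, for (8), the changes of coordinates and the test of step 4.

A trial therefore costs
$$\big(mn^2+m^2\sqrt n+m^\omega+n^{\omega+1/2}\big)n^{o(1)}.$$
By Theorem 8, the expected number of trials is $O(n^{1/4}\log(1/\varepsilon))$. The number of evaluations of $\Psi$ in step 1 has the same bound. Since $mn^{9/4}\le mn^\theta$, adding the cost in Lemma 10 proves (a).

For (b), apply (a) to $(\bar P)$ with tolerance $\varepsilon/\mu_0$ and use Lemma 9. ∎

If $n^{3/4}\le m\le n^{3/2}$, then $\mathcal T(m,n)=O(mn^\theta)$, because $\theta\ge9/4$ and $\omega\le5/2$. For general $m$, the bounds $\omega\le9/4$ and $\omega(1/2)<2.045$, together with $m\le n^2$, give
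$$\mathcal T(m,n)=O\big(mn^{2.295}+m^2n^{3/4}+n^3\big).$$
The bound of [20] is stated over the complex numbers, and the exponent over the reals is the same.

The table compares exponents of $n$ for dense problems with $m=n^a$. We have substituted $\omega=9/4$ in the earlier bounds as well.

| $a$ | Input size | Cutting planes [13] | Jiang et al. [12] | Huang et al. [11] | Theorem 11 |
|---|---|---|---|---|---|
| 0.75 | 2.75 | 3.5 | 3.25 | 4.5 | **3.045** |
| 1 | 3 | 4 | 3.5 | 4.5 | **3.295** |
| 1.25 | 3.25 | 4.5 | 3.75 | 4.5 | **3.545** |
| 1.5 | 3.5 | 5 | 4 | 4.5 | **3.795** |
| 1.75 | 3.75 | 5.5 | 4.4375 | 4.5 | **4.25** |

The new exponent is smaller than all three earlier ones for $1/2<a<15/8$.

## 9. Conclusions

Postponing the choice of the penalty term can lower both the number of iterations and the total work. For dense semidefinite programs with $n^{3/4}\le m\le n^{3/2}$, in the arithmetic model of section 1, the expected work per digit of accuracy falls from about $mn^{2.5}$ to $mn^{\theta+o(1)}$. This is the cost of multiplying each constraint matrix by one other matrix with exponent $\theta$.

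Two properties of the parameterization are responsible. It is affine, so a single accurate solve at the average parameter recovers the average of all the steps considered in the search. Its parameter has small trace, so those steps need to be estimated only in the operator norm, at a small fraction of the cost of a solve.

The result is asymptotic and the constants are large. The method is randomized, whereas those of [11, 12] are deterministic. We claim no improvement for sparse data, or for $m$ outside the range stated after the table.

Two questions remain. The first is whether $\theta$ can be replaced by $\omega$ for every value of $\omega$. Our bound would reach $mn^{9/4+o(1)}$ in the range above if $\omega(1/2)=2$, but going further would require reading the data fewer than $n^{1/4}$ times. The second is whether the term $m^2n^{3/4}$ can be reduced. It arises because every sampled evaluation applies a full preconditioner of order $m$ and uses at least $m$ samples.
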